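# Zero-Norm Composite Functions with KL Exponent 1/2 for Every Quadratic Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks for which semialgebraic functions $\theta$ the sum of $\theta$, a zero-norm term and a quadratic form has Kurdyka-Łojasiewicz (KL) exponent $1/2$, whatever the form. Outside finitely many critical values, this happens exactly when the corresponding level of the subdifferential graph lies in finitely many Lagrangian subspaces. For constraint sets no value is excepted: the normal cones must be covered by those of finitely many subspaces and centered quadrics. In particular, the unit sphere of a semialgebraic norm qualifies if and only if the squared norm is piecewise linear-quadratic. When the criterion fails, some form has exponent at least $2/3$. Among compact connected symmetric $C^4$ manifolds other than ellipsoids, some form even has exponent at least $3/4$ at a global minimizer. Both constants are sharp.

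**Keywords** KL exponent · zero-norm · quadrics · Lagrangian subspaces

**Mathematics Subject Classification** 90C26 · 49J52 · 14P10

## 1 Introduction

The KL property of exponent $1/2$ is a standard route to the linear convergence of first-order methods [1]. It is usually verified one family at a time, with the help of calculus rules [2–4]. Building on the error bound of Luo and Tseng [5], Li and Pong [2] obtained it for quadratic functions over polyhedra. Liu, So and Wu [6] obtained it for a class of quadratic forms over the Stiefel manifold. Wu, Pan and Bi [7] showed that it survives the addition of a zero-norm term, under regularity conditions and an assumption on all coordinate restrictions; see [8] for nonnegative variants.

Recently, Chen, Pan and Qi [9] proved that piecewise linear-quadratic (PLQ) functions on the Euclidean sphere have the sharp exponent $3/4$. They obtain $1/2$ when the pieces are quadratic forms on polyhedral cones. The exponents at global minimizers of trust-region problems were determined in [10], and for an arbitrary quadric in [11].

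The results in [5–11] start from a given constraint and compute an exponent. Two examples in [7] suggest the reverse question. For the sphere [7, Example 4.1] and for polyhedra [7, Example 4.2], the zero-norm regularized quadratic form has exponent $1/2$ for *every* symmetric matrix. One proof is spectral, and the other uses polyhedral error bounds. What do these two examples have in common, and what else can take their place? To our knowledge this question has not been studied.

## 2 Model and Main Contribution

For a symmetric $p\times p$ matrix $A$, write $q_A(x):=x^{\mathbb T}Ax$ and consider
$$\min_{x\in\mathbb R^p}\big\{\Theta_A(x):=q_A(x)+g(x)\big\},\qquad g:=\theta+h. \tag{1}$$
Here $h=\nu\|\cdot\|_0$ with $\nu\ge0$, or $h=\delta_\Omega$ with $\Omega:=\{x:\|x\|_0\le\kappa\}$. Unless stated otherwise, $g$ is proper, lower semicontinuous (lsc) and semialgebraic. Since $\nu=0$ is allowed, $g$ may be any such function. We prove three results.

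1. **General functions.** Theorem 4.1 characterizes, up to finitely many exceptions, the critical values at which all the functions $\Theta_A$ have exponent $1/2$. The exceptions cannot be dropped. The functions that qualify need not be piecewise quadratic (Example 4.1).

2. **Constraints.** For $\theta=\delta_C$, Theorem 4.2 gives a necessary and sufficient condition with no exceptions. It does not depend on $\nu$, and it needs neither the regularity nor the sum rule assumed in [7]. If it fails, some $\Theta_A$ has no exponent below $2/3$.

3. **Global minimizers.** For $h=0$ and a compact connected manifold $C=-C$, not assumed semialgebraic, Theorem 4.3 shows that global minimizers alone single out the ellipsoids.

The sufficiency part of Theorem 4.2 is known for polyhedra and for the Euclidean sphere cut by polyhedral cones [2, 6–9].

Several ideas in the proofs come from geometry. Detecting quadrics by a vanishing cubic form is classical [12], and the link between Morse–Bott families and rigidity is familiar from taut submanifolds [13]. Lagrangian submanifolds swept out by quadrics appear in Joyce [14]. The quadratic form in (7) is, up to sign, the crossing form of [15]. Theorem 4.3 uses Kneser's argument for the four-vertex theorem [16, 17].

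## 3 Notation and Preliminaries

We write $\mathbb S^p$ for the symmetric matrices, $E$ for the identity and $\delta_C$ for the indicator of $C$. The span of $x$ is $[\![x]\!]$, the projection onto $V$ is $\Pi_V$, and $\mathbb R^J$ is the subspace of vectors supported in $J$. For $H\in\mathbb S^p$ with pseudoinverse $H^\dagger$, the identity $H=HH^\dagger H$ gives
$$|u^{\mathbb T}Hu|\le\|H^\dagger\|\,\|Hu\|^2 . \tag{2}$$

### 3.1 Generalized Subdifferentials and Lagrangian Subspaces

The regular and limiting subdifferentials $\widehat\partial g,\partial g$ and the normal cones $\widehat{\mathcal N}_C,\mathcal N_C$ are those of [18]. In particular $\partial\Theta_A(x)=2Ax+\partial g(x)$. For $z=(x,v)$ and $z'=(x',v')$ in $\mathbb R^{2p}$, put
$$\omega(z,z'):=\langle v,x'\rangle-\langle v',x\rangle .$$
A subspace on which $\omega$ vanishes is *isotropic*. Its dimension is at most $p$, and it is *Lagrangian* if its dimension equals $p$. Every isotropic subspace lies in a Lagrangian one, and a Lagrangian subspace equals its own $\omega$-orthogonal complement.

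The Lagrangian subspaces are exactly the sets
$$L(V,B):=\operatorname{gph}\partial(q_B+\delta_V)=\{(x,v):x\in V,\ v-2Bx\in V^\perp\},$$
where $V\subseteq\mathbb R^p$ is a subspace and $B\in\mathbb S^p$. On $L(V,B)$ we have $\langle x,v\rangle=2q_B(x)$.

### 3.2 Levels of the Subdifferential Graph

For $t\in\mathbb R$, define the *level*
$$\Lambda_t:=\big\{(x,v)\in\operatorname{gph}\partial g:\ g(x)-\tfrac12\langle x,v\rangle=t\big\}.$$
If $(x,v)\in\Lambda_t$ and $r:=v+2Ax$, then
$$r\in\partial\Theta_A(x)\quad\text{and}\quad\Theta_A(x)=t+\tfrac12\langle x,r\rangle. \tag{3}$$
Thus $x$ is a critical point of $\Theta_A$ with value $t$ exactly when $(x,-2Ax)\in\Lambda_t$.

Let $G:=\{(t,z):z\in\Lambda_t\}$, and let $\widehat G$ be the part of $G$ where $v\in\widehat\partial g(x)$. Fix a cylindrical decomposition of $\widehat G$ into finitely many connected analytic semialgebraic cells, with $t$ as first coordinate [19, Chapter 2]. A cell $D$ of dimension $d$ is of one of two kinds.

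- It is *horizontal* if $t$ is constant on it.
- Otherwise it is *moving*. It is then the image of $I\times\,]0,1[^{d-1}$, for an open interval $I$, under an analytic semialgebraic diffeomorphism $(t,w)\mapsto(t,z(t,w))$.

In both cases the nonempty fibers $D_t:=\{z:(t,z)\in D\}$ are connected analytic manifolds. We call $D$ *full* if $d=p$.

**Lemma 3.1**

(i) *Along a smooth curve $(t(s),z(s))$ in a cell, $\frac{d}{ds}g(x(s))=\langle v,\dot x\rangle$ and $2\dot t=\omega(z,\dot z)$.*

(ii) *If $D$ is full and $z\in D_t$, then $L_z:=[\![z]\!]+T_zD_t$ is Lagrangian.*

(iii) *The union of the full cells is dense in $G$.*

*Proof.* (i) The function $g(x(s))=t(s)+\frac12\langle x(s),v(s)\rangle$ is smooth. Since $v(0)$ is a regular subgradient,
$$g(x(s))-g(x(0))\ge s\langle v(0),\dot x(0)\rangle+o(|s|)$$
for both signs of $s$. This gives the first identity, and the second follows.

(ii) In local coordinates on $D$, part (i) reads $2\partial_it=\omega(z,\partial_iz)$. Equality of mixed partial derivatives gives $\omega(\partial_iz,\partial_jz)=0$. Also $\omega(z,\cdot)$ vanishes on $T_zD_t$, so $L_z$ is isotropic. If $D$ is horizontal, then $\dim T_zD_t=p$ and we are done. If $D$ is moving, take a tangent vector $(1,\zeta)$ to $D$. The functional $\omega(\cdot,\zeta)$ vanishes on $T_zD_t$ and equals $2$ at $z$. Hence $z\notin T_zD_t$ and $\dim L_z=p$.

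Part (iii) is due to Drusvyatskiy, Ioffe and Lewis [20]. A short proof is included in Appendix A. ∎

### 3.3 Sets of Quadric Type

The normal bundles of a subspace $V$ and of a centered quadric $\{x\in V:q_B(x)=1\}$ are
$$\mathcal E(V):=V\times V^\perp,\qquad \mathcal E(V,B):=\{(x,v):x\in V,\ q_B(x)=1,\ v\in[\![Bx]\!]+V^\perp\}.$$
Both are closed, since in the second the coefficient of $Bx$ must equal $\langle x,v\rangle$.

**Definition 3.1** A closed set $C\subseteq\mathbb R^p$ is *of quadric type* if $\operatorname{gph}\mathcal N_C$ is contained in a finite union of sets $\mathcal E(V)$ and $\mathcal E(V,B)$.

By closedness, it suffices to test regular or proximal normals. The next proposition is proved in Appendix A.

**Proposition 3.1** *Polyhedra and the sets $\{q_B=1\}$, $\{q_B\le1\}$, $\{q_B\ge1\}$ are of quadric type. The class is closed under finite unions and under intersection with polyhedral convex cones. In particular, it is closed under intersection with $\mathbb R^J$, $\mathbb R^p_+$ and $\Omega$.*

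### 3.4 Kurdyka-Łojasiewicz Property

**Definition 3.2** A proper function $F$ has *exponent* $\alpha\in[0,1[$ at $\overline x\in\operatorname{dom}\partial F$ if there are $c,\eta>0$ such that
$$\operatorname{dist}(0,\partial F(x))\ge c\,(F(x)-F(\overline x))^\alpha$$
whenever $\|x-\overline x\|<\eta$ and $0<F(x)-F(\overline x)<\eta$. It is a *KL function of exponent $\alpha$* if this holds at every point of $\operatorname{dom}\partial F$.

**Remark 3.1** If $\Theta_A$ does not have exponent $1/2$ at $\overline x$, there are $x_k\to\overline x$ and $r_k\in\partial\Theta_A(x_k)$ with
$$k\|r_k\|^2<\Theta_A(x_k)-\Theta_A(\overline x)\to0. \tag{4}$$
We call this a *violating sequence*. By (3), $(x_k,r_k-2Ax_k)\in\Lambda_{t_k}$ with $t_k\to\Theta_A(\overline x)$. Also by (3), both sides of the strict inequality in (4) are continuous functions on $G$. So by Lemma 3.1(iii), after a perturbation and passage to a subsequence, we may assume that all the points $(t_k,x_k,r_k-2Ax_k)$ lie in one full cell.

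## 4 Kurdyka-Łojasiewicz Property of Exponent 1/2 for Every $A$

For $t\in\mathbb R$, consider the following statements.

- $(a_t)$ For every $A\in\mathbb S^p$, $\Theta_A$ has exponent $1/2$ at each critical point with value $t$.
- $(b_t)$ For every $A\in\mathbb S^p$, $\Theta_A$ has some exponent below $2/3$ at each critical point with value $t$.
- $(c_t)$ The level $\Lambda_t$ is contained in finitely many Lagrangian subspaces.

We first show that $(b_t)$ makes the fibers linear.

**Proposition 4.1** *If $(b_t)$ holds and $D$ is a full cell, then $D_t$ lies in a Lagrangian subspace.*

*Proof.* Let $z(s)=(x(s),v(s))$ be a smooth curve in $D_t$. By Lemma 3.1(i),
$$\langle v,\dot x\rangle=\langle\dot v,x\rangle. \tag{5}$$
We claim that $\gamma:=\omega(\ddot z,\dot z)$ vanishes identically. Suppose instead that $\gamma\ne0$ throughout an open interval.

**Case 1: $x$ and $\dot x$ are linearly independent at some point of the interval,** say at $s=0$. By (5), there is a symmetric $A$ with $2Ax(0)=-v(0)$ and $2A\dot x(0)=-\dot v(0)$. Then $x(0)$ is a critical point of $\Theta_A$ with value $t$. The subgradient $r(s):=v(s)+2Ax(s)$ equals $\frac12s^2\ddot r(0)+O(s^3)$, and at $s=0$
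$$\langle\ddot r,\dot x\rangle=\langle\ddot v,\dot x\rangle+\langle\ddot x,2A\dot x\rangle=\gamma(0).$$
Lemma 3.1(i) gives $\frac d{ds}\Theta_A(x(s))=\langle r,\dot x\rangle$. Therefore
$$\Theta_A(x(s))-t=\tfrac16\gamma(0)s^3+O(s^4),\qquad\operatorname{dist}(0,\partial\Theta_A(x(s)))=O(s^2). \tag{6}$$
Taking $s$ with the sign of $\gamma(0)$ rules out every exponent below $2/3$. This contradicts $(b_t)$.

**Case 2: $x$ and $\dot x$ are dependent throughout the interval.** Since $\gamma\neq0$, the curve $x$ is not identically zero. On a subinterval we then have $x(s)=a(s)e$, with $e$ fixed and $a(s)\ne0$. Put $b:=\langle v,e\rangle$. By (5), $b\dot a=\dot ba$, so $b/a$ is constant. Hence $\gamma=\ddot b\dot a-\dot b\ddot a=0$, again a contradiction.

This proves the claim. Now take local coordinates on $D_t$, and denote partial derivatives by subscripts. Differentiating $\omega(z_j,z_k)=0$ shows that $\omega(z_{ij},z_k)$ is symmetric in all three indices. The claim, applied to straight lines in the coordinates, says that the associated cubic form vanishes. By polarization, $\omega(z_{ij},z_k)=0$. Differentiating $\omega(z,z_i)=0$ also gives $\omega(z,z_{ij})=0$.

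Thus $z_{ij}$ is $\omega$-orthogonal to the Lagrangian subspace $L_z$, and so $z_{ij}\in L_z$. The fields $z,z_i$ span $L_z$ and all their first derivatives lie in $L_z$, so $L_z$ is locally constant. Since $D_t$ is connected and $z\in L_z$, the result follows. ∎

The next estimate gives the opposite direction. It requires no nondegeneracy of the critical point.

**Proposition 4.2** *Let $Z(t)\in\mathbb R^{2p\times p}$ be $C^2$ near $\overline t$ and have Lagrangian range. Let $t_k\to\overline t$ and $(x_k,v_k)=Z(t_k)u_k$, where each pair $(t,u)=(t_k,u_k)$ satisfies*
$$\omega\big(Z(t)u,\dot Z(t)u\big)=2. \tag{7}$$
*If $A\in\mathbb S^p$, $\{x_k\}$ converges and $r_k:=v_k+2Ax_k\to0$, then*
$$t_k+\tfrac12\langle x_k,r_k\rangle-\overline t=O(\|r_k\|^2).$$

*Proof.* Assume $\overline t=0$. Let $X$ and $Y$ be the upper and lower $p\times p$ blocks of $Z$, and put $R:=Y+2AX$ and $S:=X^{\mathbb T}R$. The matrix $S(t)$ is symmetric because the range of $Z(t)$ is isotropic. Since $Z(0)$ is injective, $u_k$ converges to some $\overline u$. From $r_k=R(t_k)u_k$ we get $R(0)\overline u=0$, and hence $\overline u^{\mathbb T}S(0)=0$.

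As $A$ is symmetric, (7) can be written as $\langle Ru,\dot Xu\rangle-\langle\dot Ru,Xu\rangle=2$. Consequently
$$u_k^{\mathbb T}\dot S(t_k)u_k=2\langle r_k,\dot X(t_k)u_k\rangle-2=-2+O(\|r_k\|). \tag{8}$$
Taylor expansion of $S$ at $t_k$ gives
$$S(0)u_k=X(t_k)^{\mathbb T}r_k-t_k\dot S(t_k)u_k+O(t_k^2). \tag{9}$$
Multiply (9) by $\overline u^{\mathbb T}$. By (8), this yields $0=O(\|r_k\|)+(2+o(1))t_k$, so $t_k=O(\|r_k\|)$. Then (9) gives $S(0)u_k=O(\|r_k\|)$. Multiplying (9) by $u_k^{\mathbb T}$ and using (8) again, we obtain
$$u_k^{\mathbb T}S(0)u_k=\langle x_k,r_k\rangle+2t_k+O(\|r_k\|^2).$$
The left side is $O(\|r_k\|^2)$ by (2). ∎

**Theorem 4.1** *Let $g$ be proper, lsc and semialgebraic.*

(i) *There is a finite set $T\subset\mathbb R$, depending only on $g$, such that $(a_t)$, $(b_t)$ and $(c_t)$ are equivalent for each $t\notin T$.*

(ii) *If $(b_t)$ holds for all $t$, then $(c_t)$ holds for all $t$.*

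*Proof.* Let $D$ be a full moving cell over the interval $I$. Let $I_D$ be the set of $t\in I$ for which $D_t$ lies in a Lagrangian subspace. This condition says that $\omega$ vanishes on $D_t\times D_t$, so $I_D$ is semialgebraic.

Let $Z(t)$ have the columns $z,\partial z/\partial w_1,\dots,\partial z/\partial w_{p-1}$, evaluated at one fixed $w$. It is analytic and semialgebraic on $I$, and its range is Lagrangian by Lemma 3.1(ii). For $t\in I_D$, a Lagrangian subspace containing $D_t$ contains these columns, so it is the range of $Z(t)$. Over $\operatorname{int}I_D$ we may therefore write $z(t,w)=Z(t)u(t,w)$ with $u$ smooth. Lemma 3.1(i) gives
$$2=\omega(Zu,\dot Zu+Z\partial_tu)=\omega(Zu,\dot Zu).$$
Thus (7) holds at every point of $D$ over $\operatorname{int}I_D$.

(i) Let $T$ consist of the values of $t$ on the full horizontal cells, together with the boundary points of all the sets $I$ and $I_D$. This set is finite. Fix $t\notin T$. Call a full cell *active* if $t$ lies in the closure of its projection onto the first axis. Every active cell is moving and has $t\in I$. Consider the statement

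$(d_t)$ $\ t\in I_D$ for every active cell $D$.

Since $t\notin T$, this is the same as $t\in\operatorname{int}I_D$ for every active cell.

The implication $(a_t)\Rightarrow(b_t)$ is trivial, and $(b_t)\Rightarrow(d_t)$ is Proposition 4.1. Suppose that $(d_t)$ holds and $(a_t)$ fails. By Remark 3.1 there is a violating sequence in one full cell, with $t_k\to t$. This cell is active. Proposition 4.2 and (3) give $\Theta_A(x_k)-t=O(\|r_k\|^2)$, contradicting (4). Hence $(d_t)\Rightarrow(a_t)$.

If $(d_t)$ holds, continuity of $Z$ shows that $(\operatorname{cl}D)_t$ lies in the range of $Z(t)$ for each active $D$. These fibers cover $\Lambda_t$ by Lemma 3.1(iii), so $(c_t)$ holds. Conversely, $(c_t)$ covers the connected analytic manifold $D_t$ by finitely many Lagrangian subspaces. One of them contains a nonempty open subset of $D_t$, and hence all of $D_t$. This is $(d_t)$.

(ii) By Proposition 4.1, the closure of each full horizontal cell has its fiber in a Lagrangian subspace, and $I_D=I$ for each full moving cell. For $t\in I$, the fiber $(\operatorname{cl}D)_t$ lies in the range of $Z(t)$, as above. The orthogonal projector onto this range is a bounded semialgebraic function of $t$, so it has a limit at each finite endpoint of $I$. The range of the limit is Lagrangian and contains the fiber of $\operatorname{cl}D$ at that endpoint. Lemma 3.1(iii) completes the proof. ∎

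For the Euclidean sphere and $h=0$, the level $\Lambda_t$ lies in $\{v=-2tx\}$, and (7) reads $\|x\|^2=1$. Other curves of Lagrangian subspaces give new examples.

**Example 4.1** Let $B(s)\in\mathbb S^p$ be polynomial in $s$, and let
$$\theta(x):=\min_{0\le s\le1}\{s+q_{B(s)}(x)\}.$$
Then, for either choice of $h$, every $\Theta_A$ is a KL function of exponent $1/2$. The minimum rule of [2] treats finite families, whereas this family is infinite.

To see this, let $v\in\widehat\partial g(x)$, let $J=\operatorname{supp}(x)$, and let $s$ attain the minimum at $x$. The function $s+h(x)+q_{B(s)}(\cdot)+\delta_{\mathbb R^J}(\cdot)$ majorizes $g$ and equals it at $x$. So $(x,v)$ lies in $L(\mathbb R^J,B(s))$ and has level $s+h(x)$.

Along a violating sequence of regular subgradients, we may assume that $J$ and $h_0:=h(x_k)$ are fixed. Put $\Pi:=\Pi_{\mathbb R^J}$. After passing to a subsequence, one of two cases occurs.

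- All $s_k\in\,]0,1[$. Then $q_{\dot B(s_k)}(x_k)=-1$. This is (7) for the blocks $X=\Pi$ and $Y(t)=2\Pi B(t-h_0)\Pi+E-\Pi$, and Proposition 4.2 contradicts (4).
- The sequence $s_k=s$ is constant. Then $t_k=\Theta_A(\overline x)$. With $H:=\Pi(A+B(s))\Pi$, the gap in (4) equals $q_H(x_k)$, and $2Hx_k=\Pi r_k$. Now (2) contradicts (4).

**Example 4.2** The set $T$ cannot be omitted. For $g=\|\cdot\|^4$ we have $\Lambda_t\subseteq L(\mathbb R^p,2\sqrt{-t}\,E)$ when $t\le0$, and $\Lambda_t=\emptyset$ otherwise. Thus $(c_t)$ always holds. Yet for $A=0$ the smallest exponent at the origin is $3/4$.

For constraints, normal vectors can be rescaled, and this removes the exceptional values.

**Theorem 4.2** *Let $C$ be nonempty, closed and semialgebraic, let $\nu\ge0$, and let $\Theta_A=q_A+\delta_C+\nu\|\cdot\|_0$. The following are equivalent.*

(a) *For every $A\in\mathbb S^p$, $\Theta_A$ is a KL function of exponent $1/2$.*

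(b) *For every $A\in\mathbb S^p$, $\Theta_A$ has some exponent below $2/3$ at each critical point.*

(c) *The set $C$ is of quadric type.*

*Proof.* Clearly (a) implies (b).

Assume (b). By Theorem 4.1(ii), one finite family of subspaces $L(V,B)$ covers all the levels $\Lambda_{\nu j+\epsilon}$ with $j\in\{0,\dots,p\}$ and $\epsilon\in\{0,\pm1\}$. Let $v\in\widehat{\mathcal N}_C(x)$. Every point is a local minimizer of the zero-norm, so $sv\in\widehat\partial g(x)$ for all $s>0$. The pair $(x,sv)$ has level $\nu\|x\|_0-\frac s2\langle x,v\rangle$.

If $\langle x,v\rangle=0$, one member $L(V,B)$ of the family contains $(x,sv)$ for two distinct values of $s$. Subtracting gives $v\in V^\perp$, so $(x,v)\in\mathcal E(V)$. Otherwise choose $s>0$ with $s\langle x,v\rangle=\pm2$. Then $(x,sv)$ lies in a member $L(V,B)$, and $q_B(x)=\pm1$. Hence $(x,v)\in\mathcal E(V,\pm B)$. This proves (c).

Assume (c), and suppose that $(x_k,r_k)$ is a violating sequence at $\overline x$.

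**Case 1: $\nu=0$.** We may assume that all the pairs $(x_k,r_k-2Ax_k)$ lie in one set $\mathcal E(V)$ or $\mathcal E(V,B)$. Put $\Pi:=\Pi_V$ and $\overline\lambda:=q_A(\overline x)$.

For $\mathcal E(V)$, let $H:=\Pi A\Pi$. Then $2Hx_k=\Pi r_k\to0$, and so $\overline\lambda=0$.

For $\mathcal E(V,B)$, let $H:=\Pi(A-\overline\lambda B)\Pi$. There are scalars $\mu_k$ with
$$\tfrac12\Pi r_k=Hx_k+\mu_k\Pi Bx_k .$$
Pairing with $x_k$ gives $\mu_k=\frac12\langle r_k,x_k\rangle-q_A(x_k)+\overline\lambda\to0$. Therefore $H\overline x=0$. Since $\overline x^{\mathbb T}Bx_k\to1$, pairing with $\overline x$ now gives $\mu_k=O(\|r_k\|)$.

In both situations $Hx_k=O(\|r_k\|)$ and $q_A(x_k)-\overline\lambda=q_H(x_k)$. By (2), this contradicts (4).

**Case 2: $\nu>0$.** Let $J:=\operatorname{supp}(\overline x)$ and $F:=q_A+\delta_{C\cap\mathbb R^J}+\nu|J|$. Then $F\ge\Theta_A$, with equality at points of support $J$. At those points $\widehat\partial\Theta_A\subseteq\widehat\partial F$.

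If a sequence converges to a point of $C$ with support $J$, and the values of $\Theta_A$ converge to its value there, then the sequence eventually has support $J$. Hence also $\partial\Theta_A\subseteq\partial F$ at such points, and $\operatorname{supp}(x_k)=J$ for large $k$. So $(x_k,r_k)$ is a violating sequence for $F$. This contradicts Case 1, because $C\cap\mathbb R^J$ is of quadric type by Proposition 3.1. ∎

**Remark 4.1** For $h=\delta_\Omega$, apply the theorem to $C\cap\Omega$ with $\nu=0$. By Proposition 3.1, if (a) holds for one $\nu\ge0$, it holds for all $\nu$ and all $\kappa$, with or without the constraint $x\ge0$, whenever the problem is feasible. In particular, for semialgebraic constraints and all quadratic forms, [7, Assumption 4.1(iv)] need only be checked for the full index set.

Recall that a function on $\mathbb R^p$ is PLQ if it is a polynomial of degree at most two on each of finitely many polyhedra covering its domain.

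**Corollary 4.1** *Let $\rho$ be the square of a semialgebraic norm, and let $C=\{\rho=1\}$ or $C=\{\rho\le1\}$. The conditions of Theorem 4.2 hold if and only if $\rho$ is PLQ.*

*Proof.* Let $\rho$ be PLQ. The tangent cones $K_i$ at the origin of the pieces containing it cover $\mathbb R^p$. By homogeneity, $\rho$ equals a form $q_{B_i}$ on $K_i$. So $C$ is the union of the sets $K_i\cap\{q_{B_i}=1\}$, or of the sets $K_i\cap\{q_{B_i}\le1\}$, and Proposition 3.1 applies.

Conversely, let $C$ be of quadric type. If $\rho(x)=1$ and $v\in\partial\rho(x)$, then $v\in\widehat{\mathcal N}_C(x)$ and $\langle x,v\rangle=2$. Hence $(x,v)$ lies in one of the covering sets $\mathcal E(V,B)$, with coefficient $2$, and thus in $L(V,B)$. By homogeneity, $\operatorname{gph}\partial\rho$ is covered by finitely many subspaces $L_j=L(V_j,B_j)$.

The proximal map $P:=(E+\partial\rho)^{-1}$ is continuous and onto, and $(P(y),y-P(y))\in\bigcup_jL_j$ for all $y$. If $(x,v)\mapsto x+v$ is not bijective on $L_j$, then $L_j$ accounts only for points $y$ in a proper subspace. By continuity, such $L_j$ can be discarded. Each remaining $L_j$ has the form $\{(P_jy,y-P_jy):y\in\mathbb R^p\}$ for a matrix $P_j$, and we may take these matrices distinct.

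For each $j\ne l$, choose a hyperplane containing $\ker(P_j-P_l)$. On an open chamber of this arrangement the vectors $P_jy$ are distinct, so $P$ equals a single $P_j$ on the closure $Q$ of the chamber. The polyhedral cones $P_jQ$ cover $\mathbb R^p$. On each of them $\rho(x)=\frac12\langle x,v\rangle=q_{B_j}(x)$. ∎

**Example 4.3** The sum of the $k$ largest $x_i^2$ is PLQ. By conjugacy [18, Theorem 11.14], so is the square of the $k$-support norm [21]. The function $\|x\|^2+\|Mx\|_1^2$ is also PLQ for any matrix $M$. The unit spheres and balls of all these norms can therefore replace the sphere in [7, Example 4.1].

**Example 4.4** Let $C=\{x:\|x\|\le1,\ \|x\|_1\le\tau\}$, the constraint used for sparse PCA in [22], with $p\ge3$ and $1<\tau<\sqrt p$. Its squared norm is $\max(\|x\|^2,\|x\|_1^2/\tau^2)$. In the open positive orthant, this function is nondifferentiable along an open piece of a quadric cone of rank $p$. No finite union of hyperplanes contains that piece, so the function is not PLQ. Hence, for each $\nu\ge0$, some $\Theta_A$ has a critical point with no exponent below $2/3$.

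**Example 4.5** The constant $2/3$ is sharp. Let $\nu=0$ and $C=\{(1,s)/\sqrt{1+s^3}:0\le s\le1\}$. On this arc, $q_A-t$ is a polynomial of degree at most three divided by $1+s^3$. It vanishes identically or has zeros of order at most three, so every $\Theta_A$ is a KL function of exponent $2/3$. For $q_A(x)=-x_1^2$, the gap from the value at $s=0$ is $s^3/(1+s^3)$, so exponent $1/2$ fails.

The critical points found in (6) are not minimizers. Our last result shows that for smooth symmetric constraints the failure reaches a global minimizer. It uses two lemmas from Appendix B.

**Theorem 4.3** *Let $C=-C$ be a compact connected $C^2$ submanifold of $\mathbb R^p$, of positive dimension and without boundary. Let $\Theta_A=q_A+\delta_C$. The following are equivalent.*

(a) *Every $\Theta_A$ has exponent $1/2$ at each of its global minimizers.*

(b) *$C=\{x\in V:q_B(x)=1\}$ for a subspace $V$ and a positive definite $B$.*

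*If $C$ is of class $C^4$, they are also equivalent to:*

(c) *Every $\Theta_A$ has some exponent below $3/4$ at each of its global minimizers.*

*Proof.* By Theorem 4.2, (b) implies (a), and (a) implies (c). Assume (a) and put $m=2$, or assume (c) with $C$ of class $C^4$ and put $m=4$. On $C$, the quantity $\operatorname{dist}(0,\partial\Theta_A)$ is the norm of the tangential gradient of $q_A$. So we may assume that $C$ spans $\mathbb R^p$.

**Step 1: $C$ is a radial graph.** Let $x\in C$, and let a linear form $\ell$ vanish on $[\![x]\!]+T_xC$. The zeros of $\ell^2$ on $C$ are global minimizers of this quadratic form, and its Hessian on $C$ vanishes at $x$. By Lemma B.1, $\ell=0$ on $C$, so $\ell=0$. Thus $[\![x]\!]+T_xC=\mathbb R^p$ for all $x\in C$.

Compactness gives $\dim C<p$. Hence $0\notin C$, and $x\mapsto x/\|x\|$ is a local diffeomorphism from $C$ to the unit sphere, and therefore a finite covering. The outermost points of its fibers form an open and closed subset of $C$, so there is only one sheet. Consequently $C=\{\rho=1\}$, where $\rho$ is even and homogeneous of degree two, and is positive and $C^m$ away from the origin.

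**Step 2: reduction to a plane.** Fix a two-dimensional subspace $W$ with orthonormal basis $e_1,e_2$. For $u\in W$ put
$$\rho_N(u):=\min_{y\in W^\perp}\big\{\rho(u+y)+N\|y\|^2\big\}.$$
By homogeneity, $\nabla\rho$ is globally Lipschitz. For large $N$ the minimand is thus strongly convex in $y$. By the implicit function theorem, its minimizer $y(u)$ is $C^{m-1}$ for $u\ne0$. Since $\nabla\rho_N(u)=\Pi_W\nabla\rho(u+y(u))$, the function $\rho_N$ is $C^m$ there. It is also even and homogeneous of degree two.

Let $u(s):=\cos(s/2)e_1+\sin(s/2)e_2$. Then $\rho_N(u(s))$ is $2\pi$-periodic, and quadratic forms on $W$ correspond to the functions $a+b\cos s+c\sin s$. By Lemma B.2, there is a quadratic form $\tau\le\rho_N$ on $W$ such that
$$\varphi(s):=(\rho_N-\tau)(u(s))$$
has a zero at which $\varphi''=0$.

**Step 3: $\rho$ is quadratic.** Define $A$ by $q_A(u+y):=N\|y\|^2-\tau(u)$, and put $\Phi:=\rho+q_A$. Then $\Phi\ge0$. On $C$ we have $\Theta_A=\Phi-1$ and $\nabla\Phi\in\partial\Theta_A$. At $\xi(s):=u(s)+y(u(s))$, the gradient of $\Phi$ equals that of $\rho_N-\tau$ at $u(s)$. Using polar coordinates in $W$, we get
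$$\Phi(\xi(s))=\varphi(s),\qquad\|\nabla\Phi(\xi(s))\|=2\sqrt{\varphi(s)^2+\varphi'(s)^2}.$$

The curve $x(s):=\xi(s)/\sqrt{\rho(\xi(s))}$ lies in $C$, and the scaling factor is bounded above and away from zero. Each zero of $\varphi$ gives a global minimizer $x(s)$ of $\Theta_A$. The KL inequality there yields $\sqrt{\varphi^2+\varphi'^2}\ge c\varphi^\alpha$ at nearby points with $\varphi>0$. Since $\alpha<1$, it follows that $|\varphi'|\ge\frac c2\varphi^\alpha$ at such points close to the zero. Lemma B.1 gives $\varphi\equiv0$.

So $\rho_N$ is a quadratic form for all large $N$. We have $N\|y(u)\|^2\le\rho(u)$ and $\rho(u+y(u))\le\rho_N(u)\le\rho(u)$, so $\rho_N\to\rho$ pointwise on $W$. Hence $\rho$ is quadratic on every plane through the origin. It is continuous and satisfies the parallelogram law, so it is a quadratic form. This proves (b). ∎

**Remark 4.2** The constant $3/4$ is sharp. On $C=\{x\in\mathbb R^2:x_1^4+x_2^4=1\}$ we have
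$$(q_A-t)(q_A+t)=q_A^2-t^2(x_1^4+x_2^4).$$
For $A\neq0$ the right side is a nonzero binary quartic, since $x_1^4+x_2^4$ is not a square. So $q_A-t$ vanishes on $C$ to order at most four. Every $\Theta_A$ is therefore a KL function of exponent $3/4$, although $C$ is not an ellipse.

## 5 Conclusions

Spheres and polyhedra give exponent $1/2$ for every quadratic form for the same reason: their normal cones are covered by those of finitely many subspaces and centered quadrics. Among closed semialgebraic sets this condition is also necessary, with or without zero-norm regularization. For general semialgebraic functions, the corresponding condition on $\Lambda_t$ decides the question at all but finitely many critical values. We have not characterized the behavior at the remaining values, nor extended the necessity part of Theorem 4.3 to $h\ne0$.

## Appendices

### A: Proofs for Section 3

**Proof of Lemma 3.1(iii).** Every point of $G$ is a limit of points $(t,x,v)\in G$ with $v$ a proximal subgradient [18, Corollary 8.47], so consider such a point. There are $\sigma,\delta>0$ such that $x$ is the unique minimizer of
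$$\psi(y):=g(y)-\langle v,y\rangle+\tfrac\sigma2\|y-x\|^2$$
on the closed ball of radius $\delta$ about $x$.

The cells of dimension less than $p$ have images of measure zero under $(t',x',v')\mapsto v'+\sigma x'$. Choose $e_k\to0$ with $v+\sigma x+e_k$ outside these images, and let $x_k$ minimize $\psi-\langle e_k,\cdot\rangle$ on the ball. Then $\psi(x)\le\psi(x_k)\le\psi(x)+\delta\|e_k\|$. By lower semicontinuity and uniqueness, $x_k\to x$ and $g(x_k)\to g(x)$. For large $k$,
$$v_k:=v+e_k-\sigma(x_k-x)\in\widehat\partial g(x_k).$$
The corresponding points of $\widehat G$ converge to $(t,x,v)$. Since $v_k+\sigma x_k=v+\sigma x+e_k$, they lie in cells of dimension at least $p$. No cell has larger dimension, because the identities $2\partial_it=\omega(z,\partial_iz)$ and $\omega(\partial_iz,\partial_jz)=0$ show that its tangent spaces project injectively onto isotropic subspaces. ∎

**Proof of Proposition 3.1.** For the three sets defined by $q_B$, the normal cone graph lies in $\mathcal E(\mathbb R^p)\cup\mathcal E(\mathbb R^p,B)$.

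Let $x$ lie in the relative interior of a face of a polyhedron, with affine hull $F$ and linear span $V$. Every normal $v$ at $x$ is orthogonal to $F-x$. If $0\in F$, then $(x,v)\in\mathcal E(V)$. Otherwise $F=\{y\in V:b^{\mathbb T}y=1\}$ for some $b$, and $(x,v)\in\mathcal E(V,bb^{\mathbb T})$.

A regular normal to $C_1\cup C_2$ at $x\in C_i$ is a regular normal to $C_i$. This settles unions.

Now let $C$ be of quadric type, let $K$ be a polyhedral convex cone, and let $v$ be a proximal normal to $C\cap K$ at $x$. After rescaling $v$, the point $x$ is the unique nearest point of $C\cap K$ to $x+v$. Let $x_k$ minimize $\|y-x-v\|^2+k\operatorname{dist}(y,K)^2$ over $y\in C$. The minimum is at most $\|v\|^2$, so $x_k\to x$. With $y_k:=\Pi_K(x_k)$, optimality gives
$$v_k:=x+v-x_k-k(x_k-y_k)\in\mathcal N_C(x_k).$$
Along a subsequence, $y_k$ lies in the relative interior of one face of $K$, with span $W$, and $(x_k,v_k)$ lies in one of the sets covering $\operatorname{gph}\mathcal N_C$. Then $x\in W$ and $x_k-y_k\in W^\perp$, so $\Pi_Wv_k\to\Pi_Wv$.

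If the covering set is $\mathcal E(V)$, we obtain $(x,v)\in\mathcal E(V\cap W)$. If it is $\mathcal E(V,B)$, then $v_k-\lambda_kBx_k\in V^\perp$ for some $\lambda_k$. Pairing with $x\in V\cap W$ gives $\lambda_k\to\langle v,x\rangle$. Projecting onto $V\cap W$ and passing to the limit gives $(x,v)\in\mathcal E(V\cap W,B)$. Only finitely many such sets occur. ∎

### B: Two Lemmas on Degenerate Minimizers

**Lemma B.1** *Let $m\in\{2,4\}$, and let $\varphi\ge0$ be a $C^m$ function on a connected $C^m$ manifold. Suppose that near each zero, in a chart, $\|\nabla\varphi\|\ge c\varphi^\alpha$ wherever $\varphi>0$. Here $c>0$ and $\alpha$ may depend on the zero, with $\alpha=1/2$ if $m=2$ and $\alpha<3/4$ if $m=4$. If the Hessian of $\varphi$ vanishes at some zero, then $\varphi\equiv0$.*

*Proof.* The set of zeros with vanishing Hessian is closed. We show that $\varphi$ vanishes near each of its points, so that it is also open.

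Center a chart at such a point. If $m=2$, then $\varphi(y)=o(\|y\|^2)$. If $m=4$, nonnegativity removes the cubic term, and $\varphi(y)=O(\|y\|^4)$. In both cases $\psi:=\varphi^{1-\alpha}=o(\|y\|)$. Moreover, $\|\nabla\psi\|\ge c':=c(1-\alpha)$ wherever $\psi>0$.

Choose a small $\delta>0$ with $\psi<c'\delta/4$ on the ball $\|y\|\le\delta$. Suppose that $\psi(y_0)>0$ and $\|y_0\|\le\delta/2$. The function $\psi(y)-\frac{c'}2\|y-y_0\|$ is positive at $y_0$ and negative on the boundary of the ball. It therefore has an interior maximizer, where $\psi>0$ and $\|\nabla\psi\|\le c'/2$. This is a contradiction. ∎

The second lemma is a weak form of the four-vertex theorem for periodic functions [16, 17]. We include the classical argument.

**Lemma B.2** *Let $\phi$ be a $2\pi$-periodic $C^2$ function. There are a minorant $\tau(s)=a+b\cos s+c\sin s$ of $\phi$ and a point at which both $\phi-\tau$ and $(\phi-\tau)''$ vanish.*

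*Proof.* Suppose not. Call a zero of $\phi-\tau$ a *contact* of the minorant $\tau$. For fixed $s$, the quotient
$$Q_s(\sigma):=\frac{\phi(\sigma)-\phi(s)-\phi'(s)\sin(\sigma-s)}{1-\cos(\sigma-s)}$$
extends continuously to the circle, with $Q_s(s)=\phi''(s)$. It is bounded uniformly in $s$ and $\sigma$. With $\mu:=\min Q_s$, the function
$$\phi(s)+\phi'(s)\sin(\cdot-s)+\mu\,(1-\cos(\cdot-s))$$
is a minorant with contact $s$. By our supposition the minimum of $Q_s$ is not attained at $s$, so there is a second contact.

Every minorant with two contacts has this form, so such minorants form a bounded set. Their contacts cannot come arbitrarily close together, since Rolle's theorem would then give a limiting contact with $(\phi-\tau)''=0$. Hence some minorant $\tau$ has two contacts $s_1,s_2$ at the least possible positive distance on the circle.

Take $s_3$ strictly inside a shortest arc joining $s_1$ and $s_2$, and a minorant $\widetilde\tau$ with distinct contacts $s_3,s_4$. By minimality, $s_3$ is not a contact of $\tau$, and $s_4$ lies outside the closed arc. The function $\tau-\widetilde\tau$ is nonnegative at $s_1$ and $s_2$, negative at $s_3$, and nonpositive at $s_4$. It is the restriction to the circle of an affine function on the plane. At the point where the chords $s_1s_2$ and $s_3s_4$ cross, this affine function is both nonnegative and negative, a contradiction. ∎
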